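# A Minimax Risk Formula for Known Operator Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with known operators can often be trained on a handful of images, although they have tens of thousands of weights. Bounds of the form $p\log N/N$ do not explain this. For any network that is linear in its learned weights, and any known input distribution, we define a density $D(N)$ that compares the dimension of a set of weights with the number of outputs through which they act. At every sample size $N$, the minimax excess risk over arbitrary square-integrable labels, relative to the error of the untrained network, lies between $D(N)/2$ and $2D(N)$. After a burn-in, essentially the same bounds hold relative to the best achievable error. They also hold locally for deep nonlinear networks trained end to end. In an idealized model of computed tomography, learned filtered backprojection approaches its error floor with polylogarithmically many images. A dense substitute needs a number proportional to the dimension of the data.

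## 1 Introduction

Imaging pipelines contain steps, such as filtering and backprojection, whose form is dictated by physics. Known operator learning keeps these steps fixed and trains the rest [11, 17]. Its main promise is a smaller training set.

Maier, Hasan, Conrad and Pérez Toro [10] set out to quantify this promise. They assume a Barron-type bound [3] for each learned layer and deduce a risk bound of the form $\mathrm{floor}+\sigma\log N/N$, with $\sigma$ proportional to the parameter count. Their experiments, however, show that the parameter count predicts the sample budget poorly. A network with 23,040 weights reconstructs phantoms well after seeing four images. It remains open which property of an architecture determines its need for data.

In this paper, we identify that property and prove matching upper and lower bounds. One training image supplies many equations, so learning is slow only when many weights act through few outputs. We turn this observation into a formula that gives the minimax risk within a factor of two, separately for each architecture and each input distribution. No per-layer risk bound is assumed, and the labels need not come from the network. We then apply the formula to the two computed tomography (CT) networks of [10].

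**Contributions.**

1. We determine the minimax risk of all networks that are linear in their weights (Theorem 1) and derive their sample complexity (Corollary 1).
2. We extend the formula locally to deep networks (Theorem 2) and bound the contribution of each layer (Corollary 2).
3. We separate the sample complexities of the two CT architectures (Proposition 1).
4. We show that the logarithmic burn-in and the knowledge of the input distribution are both necessary in general (Proposition 3).

## 2 Related Work

The closest results concern least squares with arbitrary residuals. They are expressed through the maximal leverage $K_\infty$, defined in (4) below. Cohen, Davenport and Leviatan [7] used it to control stability. Chen and Price [6] showed that $O(K_\infty\log p+K_\infty/\varepsilon)$ samples give a $(1+\varepsilon)$-approximation, and that some problems with a given $K_\infty$ need this many. Adcock, Cardenas and Dexter [1] treat vector-valued measurements. For an individual problem, $K_\infty$ can be far too large, and it is infinite for Gaussian inputs. To our knowledge, a two-sided characterization for every problem is new even for scalar outputs.

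Mourtada [12] finds the exact minimax risk for each input distribution when a scalar model is well specified and the conditional noise variance is bounded. Optimal rates are also known for particular operator classes [2, 4]. Wiens [16] optimizes least-squares weights against misspecification and unequal variances. Our lower bounds apply to all training rules.

Two ingredients of our proof are adapted from other work. Lemma 1 is a version, for matrix-valued functions, of a decomposition lemma of Varopoulos [14] and its noncommutative extension by Pisier [13]. Repeatedly estimating the coefficients of a residual on fresh samples is a method of Wasilkowski and Woźniakowski [15] and Krieg [9]. Our density can be viewed as a noise-stable form of Edmonds' matroid covering number [8].

## 3 Known Operator Networks

A network maps an input $x\sim P$ to $f_\theta(x)\in\mathbb R^m$. The vector $\theta\in\mathbb R^p$ collects the learned weights, and $\theta=0$ is the untrained pipeline. We subtract the square-integrable function $f_0$ from both network and labels, so that $f_0=0$.

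**Assumption 1 (Linear dependence on the weights).** $f_\theta(x)=J(x)\theta$, where $0<\mathbb E\|J(x)\|_F^2<\infty$.

This covers a learned dense, diagonal, sparse or convolutional layer that is preceded by arbitrary known operators and followed by linear ones. Theorem 2 relaxes the assumption.

**Assumption 2 (Data).** The learner knows $P$ and receives $N$ independent pairs $(x_i,y_i)$. The conditional law of $y$ given $x$ is unknown and is restricted only by $\mathbb E\|y\|^2<\infty$.

For example, $P$ may be a simulator or the uniform distribution on a pool of unlabeled scans. We allow a known weight decay $\Gamma\succeq0$, possibly zero, and define the risk and its floor by

$$L(\theta)=\mathbb E\|y-f_\theta(x)\|^2+\theta^\top\Gamma\theta,\qquad F=\min_\theta L(\theta).$$

A learner is any measurable, possibly randomized, rule that returns weights $\hat\theta$. We study two minimax risks. The first, $\varepsilon_{\rm init}(N)$, is the infimum of all $\varepsilon$ for which some learner satisfies

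$$\mathbb E\,[L(\hat\theta)-F]\le\varepsilon\,L(0)\quad\text{for every label law.}$$

The second, $\varepsilon_{\rm floor}(N)$, is defined in the same way by

$$\mathbb E\,[\mathbf 1_\Omega\,(L(\hat\theta)-F)]\le\varepsilon\,F\quad\text{for every label law.}\tag{1}$$

Here the learner may reject the training inputs before seeing their labels, and $\Omega$ is the event that it accepts them. We require $\Pr(\Omega)\ge1-\delta$ for a fixed $\delta\in(0,1/4]$. Such a provision is needed because (1) demands exact recovery when $F=0$. We write $N(\varepsilon)$ for the least $N\ge 1$ with $\varepsilon_{\rm floor}(N)\le\varepsilon$, and put $\Lambda=\log(2p/\delta)$.

**Notational note.** We discard weight directions that do not affect $L$ and change coordinates so that $\mathbb E J^\top J+\Gamma=I$. Then

$$\theta^*=\mathbb E J^\top y,\qquad L(\theta)=F+\|\theta-\theta^*\|^2 .$$

For matrices, $\|\cdot\|$ is the operator norm. The orthogonal projection onto a subspace $U$ is $P_U$.

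## 4 A Minimax Risk Formula for Known Operator Learning

A *window* is a measurable assignment of a subspace $S(x)\subseteq\mathbb R^m$ to each input. For a subspace $U\subseteq\mathbb R^p$ of weights, let

$$\mathcal E(U,S)=\mathbb E\,\|P_{S(x)}J(x)P_U\|_F^2 .$$

This number is at most $\dim U$. It measures how many directions of $U$ act through the window. A training set shows the learner, on average, $N\,\mathbb E\dim S$ numbers inside the window. We define the *density*

$$\boxed{\,D(N)=\sup_{U\ne0,\ S}\ \frac{\mathcal E(U,S)}{\dim U+N\,\mathbb E\dim S}\,}\tag{2}$$

**Theorem 1 (Minimax risk formula).** *Let Assumptions 1 and 2 hold.*

*(a) For every $N\ge1$,*
$$\tfrac12D(N)\le\varepsilon_{\rm init}(N)\le2D(N).$$

*(b) Put $\tau=\sqrt{(D(N)+1/N)\Lambda}$. Then*
$$\tfrac12(1-\delta)^2D(N)\le\varepsilon_{\rm floor}(N)\le(2+7\tau)D(N),$$
*where the lower bound holds for every $N$ and the upper bound holds whenever $\tau\le1/10$.*

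After the burn-in, the best possible guarantee therefore has the form $\mathrm{floor}\cdot(1+\Theta(D(N)))$. The constants do not depend on dimensions, condition numbers or tails.

Appendix A contains the proof. The lower bound hides a random signal inside the worst window. The upper bound replaces $J$ in the backward pass by a bounded matrix function. Call $G(x)\in\mathbb R^{m\times p}$ a *$(b,v)$-surrogate* if

$$\mathbb E\,(G-J)^\top(G-J)\preceq bI\qquad\text{and}\qquad\|G(x)\|^2\le v\ \text{ almost surely.}$$

**Lemma 1 (Surrogates).** *Let $b>0$ and $v\ge0$.*

*(i) If $\mathcal E(U,S)\le b\dim U+v\,\mathbb E\dim S$ for all $U$ and $S$, then a $(b,v)$-surrogate exists.*

*(ii) If a $(b,v)$-surrogate exists, then $\sqrt{\mathcal E(U,S)}\le\sqrt{b\dim U}+\sqrt{v\,\mathbb E\dim S}$ for all $U$ and $S$. In particular, $D(N)\le b+v/N$.*

For a finite pool of inputs, minimizing $b+v/N$ over surrogates is a semidefinite program. It yields $D(N)$ within a factor of two and needs no labels.

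**Sample-size estimation.** Let $\rho(\varepsilon)$ be the least $\rho\ge0$ such that

$$\mathcal E(U,S)\le\varepsilon\dim U+\rho\,\mathbb E\dim S\quad\text{for all }U,S.\tag{3}$$

Thus $D(N)\le\varepsilon$ exactly when $N\ge\rho(\varepsilon)/\varepsilon$. Truncating $J$ and applying Lemma 1(ii) shows that $\rho(\varepsilon)$ is finite for $\varepsilon>0$. It is an effective number of weights per output. For $\Gamma=0$,

$$(1-\varepsilon)\sup_{U\neq 0}\frac{\dim U}{\mathbb E\operatorname{rank}(JP_U)}\ \le\ \rho(\varepsilon)\ \le\ K_\infty:=\operatorname*{ess\,sup}_x\|J(x)\|^2 .\tag{4}$$

The left inequality follows by taking $S(x)$ to be the range of $J(x)P_U$. The right one follows from $\|P_SJ\|_F^2\le\|J\|^2\dim S$.

**Corollary 1 (Sample complexity).** *For $0<\varepsilon\le1$,*
$$\frac{\rho(4\varepsilon)}{4\varepsilon}\ \le\ N(\varepsilon)\ \le\ \frac{5\rho(\varepsilon/5)}{\varepsilon}+2\big(8\rho(1/8)+1\big)\Lambda .$$
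*If $\Gamma=0$, even a learner that may return an arbitrary function of $x$ needs $N\ge\sup_{t\ge\varepsilon}t\rho(4t)/(2\varepsilon)$ to satisfy (1).*

**Deep networks.** Now let $f_\theta$ be nonlinear in $\theta$, with any number of learned layers, and let $\Gamma=0$. Write $J(x)$ for its derivative at $\theta=0$. We suppose that $\mathbb EJ^\top J$ is finite and invertible, and normalize it to $I$.

**Assumption 3 (Local linearization).** Let $\omega_R(x)$ be the Lipschitz constant of $\theta\mapsto f_\theta(x)-J(x)\theta$ on the ball $\Theta_R=\{\|\theta\|\le R\}$. Then $\mathbb E\,\omega_R^2\to0$ as $R\to0$.

By dominated convergence, this holds for continuously differentiable networks whose derivative has a square-integrable local bound. It also holds for ReLU networks with linear layers if $\mathbb E\|x\|^2<\infty$ and almost surely no pre-activation vanishes at $\theta=0$.

Define $\varepsilon^R_{\rm floor}(N)$ by (1), with weights restricted to $\Theta_R$, and with label laws whose risk attains its minimum over $\Theta_R$ in the interior.

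**Theorem 2 (Deep networks).** *Under Assumptions 2 and 3,*
$$\liminf_{R\to0}\varepsilon^R_{\rm floor}(N)\ge\tfrac12(1-\delta)^2D(N).$$
*If $\tau\le1/10$, then also*
$$\limsup_{R\to0}\varepsilon^R_{\rm floor}(N)\le(2+7\tau)D(N).$$

**Corollary 2 (Effect of known operators).** *Let $\Gamma=0$. Fixing a learned layer at its initial value never increases $D(N)$. Let $D_l(N)$ be the density when only layer $l$ is learned. Normalize the derivative $J_l$ of each learned layer separately, and let $\lambda>0$ be the least eigenvalue of the block matrix $(\mathbb EJ_k^\top J_l)_{k,l}$. Then*
$$\max_{l\text{ learned}}D_l(N)\le D(N)\le\frac2\lambda\sum_{l\text{ learned}}D_l(N).$$

Both results are proved in Appendix B. Corollary 2 recovers the additive structure proposed in [10], with densities in place of parameter counts. The factor $1/\lambda$ measures how well the layers can imitate one another.

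## 5 Computed Tomography Application

Let $x$ be a sinogram with $V$ views and $B$ detector bins, and let $T$ denote filtering followed by backprojection. The operator-aware (KO) network learns one weight per measurement, and the fully connected (FC) network learns a matrix:

$$f^{\rm KO}_w(x)=T(w\circ x),\qquad f^{\rm FC}_M(x)=Mx .$$

Here $\circ$ is the entrywise product. We take $\Gamma=0$ and omit the final ReLU of [10]. Appending it cannot increase the error on nonnegative images.

Let $c_n=1/(\pi n)^2$ for odd $n$ and $c_n=0$ for even $n$. The quadratic form of the Ram-Lak filter is

$$\mathcal R(s)=\tfrac12\sum_{\nu=1}^V\sum_{j,k\in\mathbb Z}c_{j-k}(s_{\nu j}-s_{\nu k})^2,$$

where $s_{\nu j}=0$ outside $1\le j\le B$.

**Assumption 4 (CT model).**

(i) After rescaling $T$, we have $\kappa^{-1}\mathcal R(s)\le\|Ts\|^2\le\mathcal R(s)$ for all $s$.

(ii) The mean sinogram $\bar x$ is positive, and the entrywise ratio $z=x/\bar x$ almost surely satisfies $|z_{\nu j}|\le A$ and $|z_{\nu j}-z_{\nu k}|\le A\sqrt{|j-k|/B}$.

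Condition (i) holds with $\kappa=1$ for band-limited interpolation along the detector, nearest-neighbor interpolation in angle, and error measured over the whole plane. This follows from the Fourier slice theorem [5] and Plancherel's identity. For other discretizations it is a real restriction. Condition (ii) holds, with $A$ independent of the resolution, for sums of boundedly many ellipses with bounded intensities and axes bounded below, provided $\bar x$ is bounded below on the detector.

**Proposition 1 (Sample budgets in CT).** *Let Assumption 4 hold, let $\varepsilon\le1/8$, and let $d=\operatorname{rank}\mathbb Exx^\top$. With an absolute constant $C$,*
$$N_{\rm KO}(\varepsilon)\le C\kappa A^2(1+\log B)\Big(\frac1\varepsilon+\log\frac{VB}{\delta}\Big),\qquad N_{\rm FC}(\varepsilon)\ge\frac d{8\varepsilon}.$$

The proof is in Appendix C. If the sinograms span the measurement space, then $d=VB$. The number of image pixels, which is the ratio of the two parameter counts, does not appear explicitly in either bound.

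The first bound is consistent with the small training sets reported in [10]. Each budget refers to the network's own floor. Since the FC family contains the KO family, $F_{\rm FC}\le F_{\rm KO}$. A fitted FC floor above the KO floor must therefore still contain excess risk.

## 6 Examples

**A diagonal layer.** For $f_w(x)=w\circ x$ with standard Gaussian $x\in\mathbb R^p$,

$$D(N)=(2+o(1))\frac{\log N}{N}\qquad\text{as }N\to\infty,\text{ uniformly in }p.\tag{5}$$

The shape $\log N/N$ used in [10] is correct here, but its coefficient does not involve $p$.

**A diagonal layer followed by a known operator.** Let $T$ have nonzero columns $t_j$. By rescaling the weights, we may take them to be unit vectors. Maximizing over fixed nonzero subspaces $S$, put

$$\rho_T(\varepsilon)=\max_S\frac{1}{\dim S}\sum_j\big(\|P_St_j\|^2-\varepsilon\big)_+ .$$

**Proposition 2 (Matroid density).** *For $f_w(x)=T(w\circ x)$ with independent uniform signs $x_j$, and $0<\varepsilon<1$, we have $\rho_T(\varepsilon)\le\rho(\varepsilon)$ and $\rho(2\varepsilon)\le2\rho_T(\varepsilon)$.*

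Edmonds' covering number of the columns is $\max_S\lceil\#\{j:t_j\in S\}/\dim S\rceil$. Under noise, columns that lie only partly in $S$ count as well.

**Proposition 3 (Necessity of the conditions).**

*(a) For every $r\ge2$ and $p$, there is a diagonal layer and an input law with $K_\infty=r$ such that $\varepsilon_{\rm floor}(N)=\infty$ whenever $N\le\frac r2\log p$.*

*(b) For every $N$, there is a network $T(w\circ x)$ with $8N^2$ weights and a family of input laws, each with $D(N)\le3/N$, with the following property. No learner that is not told the input law satisfies (1) throughout the family with $\varepsilon<1/18$.*

Part (b) applies to ordinary least squares, which can therefore miss the minimax risk by a factor of order $N$. All statements of this section are proved in Appendix D.

## 7 Discussion

The formula explains why known operators save data in imaging. They leave weights whose effects are spread over many outputs, so no small window captures many of them.

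The analysis has four limits. First, the result for nonlinear networks is local. It describes small corrections to a given pipeline and does not cover training from a distant initialization. Second, the risk is a worst case over label laws, so a particular data set may be easier. We report no experiments and do not predict the fitted slopes of [10]. Third, the input distribution must be known, and computing a surrogate may be expensive. Fourth, the upper and lower constants differ by a factor of about four. The burn-in has the best possible order in general, but may be shorter for individual networks.

## 8 Conclusion

The density (2) determines the minimax risk of any network that is linear in its weights, and the local minimax risk of a deep network. It can be evaluated without labels, and fixing a layer never increases it. In the CT model, it separates a polylogarithmic sample budget from one that is linear in the data dimension. A global formula for nonlinear networks remains open.

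## Broader Impact

A sample budget computed from unlabeled data may help to plan costly reference scans. The guarantees concern mean squared error under a fixed input distribution and do not establish diagnostic reliability.

## Appendix A. Proof of Theorem 1

### A.1 Proof of Lemma 1

For (ii), note that $\mathbb E\|P_S(J-G)P_U\|_F^2\le b\dim U$ and $\|P_SGP_U\|_F^2\le v\dim S$. The triangle inequality gives the first claim, and Cauchy–Schwarz gives the second.

For (i), if $v=0$, the hypothesis with $S=\mathbb R^m$ and $\dim U=1$ shows that $G=0$ works. Let $v>0$. In the Hilbert space $L^2(P;\mathbb R^{m\times p})$, consider

$$\mathcal K=\{C:\mathbb EC^\top C\preceq bI\}+\{G:\|G(x)\|^2\le v\text{ a.s.}\}.$$

We must show that $J\in\mathcal K$. Both summands are closed, bounded and convex, so $\mathcal K$ is convex and weakly compact. If $J\notin\mathcal K$, there is a $Z$ with $\langle Z,J\rangle>\sup_{Y\in\mathcal K}\langle Z,Y\rangle$.

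Put $Q=(\mathbb EZ^\top Z)^{1/2}$ and $\Xi(x)=(Z(x)Z(x)^\top)^{1/2}$. With $+$ denoting the pseudoinverse, $\sqrt b\,ZQ^++\sqrt v\,\Xi^+Z$ belongs to $\mathcal K$. Hence

$$\langle Z,J\rangle>h:=\sqrt b\operatorname{tr}Q+\sqrt v\,\mathbb E\operatorname{tr}\Xi .\tag{6}$$

Take orthonormal eigenbases $u_j$ of $Q$ and $s_i(x)$ of $\Xi(x)$, the latter measurably, with eigenvalues $q_j$ and $\xi_i(x)$. Write $Z_{ij}=s_i^\top Zu_j$ and $J_{ij}=s_i^\top Ju_j$. Then

$$\mathbb E\sum_iZ_{ij}^2=q_j^2,\qquad\sum_jZ_{ij}^2=\xi_i^2 .$$

Set $\alpha_{ij}=\min(q_j/\sqrt b,\ \xi_i/\sqrt v)$. Almost surely $Z_{ij}=0$ wherever $\alpha_{ij}=0$. Omitting these terms,

$$\mathbb E\sum_{i,j}\frac{Z_{ij}^2}{\alpha_{ij}}\le\mathbb E\sum_{i,j}Z_{ij}^2\Big(\frac{\sqrt b}{q_j}+\frac{\sqrt v}{\xi_i}\Big)=h.$$

For $t>0$, let $U_t=\operatorname{span}\{u_j:q_j>t\sqrt b\}$ and $S_t(x)=\operatorname{span}\{s_i:\xi_i>t\sqrt v\}$. By the hypothesis,

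$$\mathbb E\sum_{i,j}\alpha_{ij}J_{ij}^2=\int_0^\infty\mathcal E(U_t,S_t)\,dt\le\int_0^\infty\big(b\dim U_t+v\,\mathbb E\dim S_t\big)\,dt=h.$$

Cauchy–Schwarz now gives $\langle Z,J\rangle\le h$, contradicting (6). ∎

### A.2 Upper bounds

**One step.** Given a $(b,v)$-surrogate and a fresh batch of $n$ samples, update

$$\theta'=\theta-\Gamma\theta+\frac1n\sum_iG(x_i)^\top\big(y_i-J(x_i)\theta\big).\tag{7}$$

With $r=y-J\theta$, the normalization gives

$$\theta'-\theta^*=\frac1n\sum_iG(x_i)^\top r_i-\mathbb EJ^\top r .$$

The mean of this vector is $\mathbb E(G-J)^\top r$, whose squared norm is at most $b\,\mathbb E\|r\|^2$ by Cauchy–Schwarz. Its total variance is at most $(v/n)\,\mathbb E\|r\|^2$. Since $\mathbb E\|r\|^2\le L(\theta)$,

$$\mathbb E\|\theta'-\theta^*\|^2\le\Big(b+\frac vn\Big)\big(F+\|\theta-\theta^*\|^2\big).\tag{8}$$

Write $D=D(N)$. Lemma 1 supplies a $(D,ND)$-surrogate. One step from $\theta=0$ with $n=N$ proves the upper bound in (a).

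**Burn-in.** Take a surrogate with $b\le1/8$. Use $k=\lceil\log_4(4p/\delta)\rceil$ independent batches of size $\lfloor8v\rfloor+1$, so that the factor in (8) is at most $1/4$. Since $\Lambda\ge\log8$, we have $k+1\le2\Lambda$.

The composition of the $k$ updates is an affine map $\Psi$. Its linear part $\Pi$ depends only on the inputs. Applying (8) with zero labels to each basis vector gives $\mathbb E\|\Pi\|_F^2\le p4^{-k}\le\delta/4$. By Markov's inequality, the event $\Omega=\{\|\Pi\|_F\le1/2\}$ has probability strictly greater than $1-\delta$.

On $\Omega$, let $\theta_1$ be the unique fixed point of $\Psi$. It can be found by cycling through the batches, and it satisfies

$$\theta_1-\theta^*=(I-\Pi)^{-1}\big(\Psi(\theta^*)-\theta^*\big).$$

Iterating (8) from $\theta^*$ gives $\mathbb E\|\Psi(\theta^*)-\theta^*\|^2\le F/3$. Therefore

$$\mathbb E\,[\mathbf 1_\Omega\|\theta_1-\theta^*\|^2]\le\tfrac43F.\tag{9}$$

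**Refinement.** Suppose $\tau\le1/10$, and use the $(D,ND)$-surrogate throughout. Note that $D\le\tau^2/2$ and $1/N\le\tau^2$. The burn-in takes at most $16\tau^2N$ samples.

Next apply (7) with $\lceil\tau N\rceil$ fresh samples. By (8) and (9), the expected squared error on $\Omega$ becomes at most $\frac73(D+D/\tau)F\le1.3\tau F$.

At least $(1-\tau-17\tau^2)N\ge(1-2.7\tau)N$ samples remain. A last step with these gives expected squared error on $\Omega$ at most

$$D\Big(1+\frac1{1-2.7\tau}\Big)(1+1.3\tau)F\le(2+7\tau)DF .$$

This proves the upper bound in (b).

### A.3 Lower bounds

Fix $U,S$ with $\mathcal E=\mathcal E(U,S)>0$, and put $u=\dim U$ and $w=\mathbb E\dim S$. The matrix $\mathbb E\,P_UJ^\top P_SJP_U$ has positive eigenvalues $\mu_1,\dots,\mu_q$, with $q\le u$ and $\sum_j\mu_j=\mathcal E$. Let $e_j\in U$ be corresponding orthonormal eigenvectors. Let $\Phi(x)$ have the columns $P_{S(x)}J(x)e_j/\sqrt{\mu_j}$, so that $\mathbb E\Phi^\top\Phi=I_q$.

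Draw $a\sim\mathcal N(0,I_q)$ once, and consider the label law

$$y=\Phi(x)a+\sigma P_{S(x)}\zeta,\qquad\zeta\sim\mathcal N(0,I_m).\tag{10}$$

For this law,

$$e_j^\top\theta^*=\sqrt{\mu_j}\,a_j,\qquad F\le L(0)=\|a\|^2+\sigma^2w .$$

Given the data, $a$ is Gaussian with covariance $C=(I+\sigma^{-2}\sum_i\Phi(x_i)^\top\Phi(x_i))^{-1}$. Let $\beta=\Pr(\Omega)$. The conditional expectation of $\sum_i\Phi(x_i)^\top\Phi(x_i)$ given $\Omega$ is at most $(N/\beta)I$. Since matrix inversion is operator convex and decreasing,

$$\mathbb E[\mathbf 1_\Omega C]\succeq\frac{\beta}{1+N/(\beta\sigma^2)}\,I .\tag{11}$$

Choose $\sigma^2=N$. The event $\Omega$ is independent of $a$ and of the noise. Every learner therefore satisfies, on average over $a$,

$$\mathbb E\,[\mathbf 1_\Omega\|\hat\theta-\theta^*\|^2]\ge\sum_j\mu_j\,\mathbb E[\mathbf 1_\Omega C_{jj}]\ge\tfrac12\beta^2\mathcal E .\tag{12}$$

The average of $L(0)$ is at most $u+Nw$. Either minimax guarantee thus forces $\varepsilon(u+Nw)\ge\beta^2\mathcal E/2$, with $\beta=1$ in (a) and $\beta\ge1-\delta$ in (b). Taking the supremum over $U,S$ completes the proof of Theorem 1. ∎

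### A.4 Proof of Corollary 1

If $\varepsilon_{\rm floor}(N)\le\varepsilon$, Theorem 1 gives $D(N)\le4\varepsilon$, which is the lower bound.

For the upper bound, run the burn-in with a $(1/8,\rho(1/8))$-surrogate. Then take one step with an $(\varepsilon/5,\rho(\varepsilon/5))$-surrogate and $\lfloor5\rho(\varepsilon/5)/\varepsilon\rfloor+1$ fresh samples. By (8) and (9), the expected excess risk on $\Omega$ is at most $\frac{2\varepsilon}5\cdot\frac73F\le\varepsilon F$. The sample count follows from $k+1\le2\Lambda$.

Finally, let $\Gamma=0$ and let the learner return any function $g$. Under (10), its risk is $\|g-\Phi a\|_{L^2}^2+\sigma^2w$, while

$$F=L(0)-\|\theta^*\|^2\le\|a\|^2+\sigma^2w-\sum_j\mu_ja_j^2 .$$

By (11), the average excess risk on $\Omega$ is at least

$$\frac{\beta q}{1+N/(\beta\sigma^2)}-\beta q+\beta\mathcal E\ \ge\ \beta\mathcal E-\frac{uN}{\sigma^2}.$$

For $\sigma^2=N/t$ with $t\ge\varepsilon$, (1) then implies $\beta\mathcal E\le2tu+\varepsilon Nw/t$. Since $\beta\ge1/2$ and $U,S$ were arbitrary, $\rho(4t)\le2\varepsilon N/t$. ∎

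## Appendix B. Deep Networks

### B.1 Proof of Theorem 2

Put $\eta=(\mathbb E\,\omega_R^2)^{1/2}$.

**Upper bound.** Let $\varepsilon=(2+7\tau)D(N)$. On $\Omega$, the learner of Appendix A.2 for the model $J\theta$ is a linear map $\mathcal A$ of the stacked labels. The map depends only on the inputs and sends $(J(x_i)\theta)_i$ to $\theta$.

Fix $\gamma\in(0,1)$, and also reject the inputs if $\|\mathcal A\|(\sum_i\omega_R(x_i)^2)^{1/2}>\gamma$. The probability of this tends to zero with $R$, so the total rejection probability is eventually below $\delta$. On acceptance, the map

$$\theta\mapsto\operatorname{proj}_{\Theta_R}\big(\theta+\mathcal A(y_i-f_\theta(x_i))_i\big)$$

is a $\gamma$-contraction of $\Theta_R$. Let $\hat\theta$ be its fixed point. Let $\theta^*$ be an interior minimizer of $L$, and write $e=y-f_{\theta^*}(x)$ and $\Delta=\hat\theta-\theta^*$. Then $\|\Delta\|\le\|\mathcal A(e_i)_i\|/(1-\gamma)$.

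Comparing $L(\theta^*)$ with $L(\theta^*+tz)$ as $t\downarrow0$, for unit vectors $z$, gives $\|\mathbb EJ^\top e\|\le\eta\sqrt F$. The linear problem with labels $e$ has minimizer $\mathbb EJ^\top e$ and floor at most $F$. Theorem 1 therefore yields

$$\big(\mathbb E[\mathbf 1_\Omega\|\Delta\|^2]\big)^{1/2}\le\frac{(\sqrt\varepsilon+\eta)\sqrt F}{1-\gamma}.$$

Expanding the square in $L(\hat\theta)$ gives

$$L(\hat\theta)-F\le(1+\eta)^2\|\Delta\|^2+4\eta\sqrt F\,\|\Delta\| .$$

Take expectations, let $R\to0$, and then let $\gamma\to0$.

**Lower bound.** Fix $U,S$ and $M>0$. Let $y'$ follow (10) with $\sigma^2=N$ and $\|a\|\le M$, and give the learner the labels $y=R^2y'$. Denote the risk, floor and minimizer of the linear problem with labels $y'$ by $L'$, $F'$ and $\theta'$. With $M_0^2=M^2+Nw$, we have $F'+\|\theta'\|^2\le M_0^2$. For $\|t\|\le1/R$,

$$\Big|R^{-2}\sqrt{L(R^2t)}-\sqrt{L'(t)}\Big|\le\eta\|t\|\le\eta\big(M_0+\sqrt{L'(t)}\big).$$

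For $\eta\le1$, it follows that

$$|R^{-4}L(R^2t)-L'(t)|\le5\eta\big(M_0^2+L'(t)\big).\tag{13}$$

On the boundary $\|t\|=1/R$, we have $L'(t)\ge(1/R-M_0)^2$. For small $R$ the minimum of $L$ is thus interior, and these label laws are admissible.

Suppose that learners satisfy (1) with a fixed $\varepsilon$ along a sequence $R\to0$. By (13), $\hat t=\hat\theta/R^2$ satisfies

$$\mathbb E[\mathbf 1_\Omega\|\hat t-\theta'\|^2]\le\varepsilon F'+o(1),\quad\text{uniformly in }\|a\|\le M.$$

Projecting $\hat t$ onto the ball of radius $M_0$ preserves this bound. For $\|a\|>M$, the projected estimate has squared error at most $4(\|a\|^2+Nw)$. Averaging over Gaussian $a$ and using (12),

$$\tfrac12(1-\delta)^2\mathcal E\le\varepsilon(u+Nw)+o(1)+4\,\mathbb E\big[(\|a\|^2+Nw)\mathbf 1_{\|a\|>M}\big].$$

Let $R\to0$, then $M\to\infty$, and take the supremum over $U,S$. ∎

### B.2 Proof of Corollary 2

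After normalization, fixing a layer restricts $U$ in (2) to lie in a subspace. This proves monotonicity and the lower bound.

For the upper bound, take a $(D_l,ND_l)$-surrogate for each $J_l$, and put $d_*=\sum_lD_l$. By Cauchy–Schwarz, their concatenation is a $(d_*,Nd_*)$-surrogate for the concatenation of the $J_l$. Joint normalization multiplies both matrices on the right by a matrix of norm $\lambda^{-1/2}$. Lemma 1(ii) gives $D(N)\le2d_*/\lambda$. ∎

## Appendix C. Proof of Proposition 1

**Operator-aware network.** Put $s=w\circ\bar x$, so that $w\circ x=s\circ z$. Consider one view and suppress its index. Extend $z$ by constants beyond both ends of the detector, so that $(z_j-z_k)^2\le A^2\min(|j-k|/B,1)$. From

$$s_jz_j-s_kz_k=z_k(s_j-s_k)+s_j(z_j-z_k),$$

we obtain

$$\mathcal R(s\circ z)\le2A^2\mathcal R(s)+A^2\|s\|^2\sum_{n\ne0}c_n\min\Big(\frac{|n|}B,1\Big)\le2A^2\mathcal R(s)+\frac{2A^2(2+\log B)}{\pi^2B}\|s\|^2 .$$

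Keeping only pairs with one index beyond the detector gives

$$\mathcal R(s)\ge\|s\|^2\sum_{n\ge B}c_n\ge\frac{\|s\|^2}{4\pi^2B}.$$

Hence $\mathcal R(s\circ z)\le A^2(18+8\log B)\mathcal R(s)$, and the same holds after summing over views. By Jensen's inequality, $\mathcal R(s)\le\mathbb E\,\mathcal R(w\circ x)$. Assumption 4(i) now gives

$$\|T(w\circ x)\|^2\le\kappa A^2(18+8\log B)\ \mathbb E\|T(w\circ x)\|^2\quad\text{for all }w.$$

After normalization, this says that $K_\infty\le\kappa A^2(18+8\log B)$. The bound on $N_{\rm KO}$ follows from (4) and Corollary 1, since $\kappa,A\ge1$.

**Fully connected network.** There are $md$ effective weights and $m$ outputs. By (4), $\rho(4\varepsilon)\ge(1-4\varepsilon)d\ge d/2$. Corollary 1 gives $N_{\rm FC}(\varepsilon)\ge d/(8\varepsilon)$. ∎

## Appendix D. Proofs for the Examples

**Equation (5).** Here $J=\operatorname{diag}(x)$. Clipping each entry at $t=\sqrt{2\log N}$ gives a surrogate with $v=t^2$ and $b=\mathbb E(|x_1|-t)_+^2\le2e^{-t^2/2}$. Thus $D(N)\le(2+2\log N)/N$.

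Conversely, choose $t$ with $\Pr(|x_1|>t)=(\log N)/N$, so that $t^2=(2+o(1))\log N$. Let $U$ be the first coordinate axis. Let $S(x)$ be that axis when $|x_1|>t$, and zero otherwise. Then

$$D(N)\ge\frac{t^2\log N}{N(1+\log N)}. \qquad ∎$$

**Proposition 2.** Here $J=T\operatorname{diag}(x)$. Taking a constant window and a coordinate subspace $U$ in (3) gives $\rho_T(\varepsilon)\le\rho(\varepsilon)$.

For the converse, put $b=\varepsilon$ and $v=\rho_T(\varepsilon)$. For every index set $I$ and every subspace $S$,

$$\sum_{j\in I}\|P_St_j\|^2\le b|I|+v\dim S .$$

Repeat the argument of Appendix A.1 for the fixed matrix $T$, with two changes. The first summand of $\mathcal K$ now consists of matrices whose columns have norm at most $\sqrt b$. The matrix $Q$ is now diagonal, with the column norms of $Z$ as its entries, and $u_j$ is the standard basis. The identities for $Z_{ij}$ are unchanged, and each $U_t$ is a coordinate subspace.

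The argument yields a matrix $G_0$ with $\|G_0\|^2\le v$ whose columns lie within $\sqrt b$ of those of $T$. Since the signs are independent, $G_0\operatorname{diag}(x)$ is a $(b,v)$-surrogate. Lemma 1(ii) gives $\rho(2b)\le2v$. ∎

**Proposition 3(a).** Let $J=\sqrt r\operatorname{diag}(x)$ with independent Bernoulli$(1/r)$ coordinates. For $N\le\frac r2\log p$, the probability that every coordinate is nonzero in some sample is

$$\big(1-(1-1/r)^N\big)^p\le\exp(-pe^{-2N/r})\le1/e<1-\delta .$$

With positive probability, the learner therefore accepts inputs that reveal nothing about some weight. For labels $y=J\theta$ with Gaussian $\theta$, its average excess risk is positive while $F=0$. ∎

**Proposition 3(b).** Put $p=8N^2$ and $\mu=(8N)^{-1/2}$. For $u\in\{\pm1\}^p$, let $P_u$ have independent coordinates $x_j\in\{\pm1\}$ with means $\mu u_j$. Let $T$ be the identity with the extra row $N^{-1/2}(1,\dots,1)$. Before normalization,

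$$J=\begin{pmatrix}\operatorname{diag}(x)\\ x^\top/\sqrt N\end{pmatrix},\qquad\mathbb EJ^\top J=\Big(1+\frac{1-\mu^2}N\Big)I+\frac{uu^\top}p\succeq I .$$

Replacing the last row of $J$ by its mean $u^\top/\sqrt p$ gives a $(1/N,2)$-surrogate, and normalization preserves these bounds. Hence $D(N)\le3/N$.

Take the constant label $y=(0,\dots,0,1)$. Then $F\le1$, and the best weights are $w^*=u/(c\sqrt p)$ with $c=2+(1-\mu^2)/N\le3$. The excess risk is at least $\|\hat w-w^*\|^2$.

Now draw $u$ uniformly. The coordinates are independent, and the mutual information between $u_j$ and the training set is at most $N\mu^2$. By Pinsker's inequality, the posterior mean $m_j$ of $u_j$ satisfies $\mathbb Em_j^2\le2N\mu^2=1/4$. Any learner that is not told $u$ therefore has

$$\mathbb E[\mathbf 1_\Omega\|\hat w-w^*\|^2]\ge\frac1{9p}\sum_j\mathbb E[\mathbf 1_\Omega(1-m_j^2)]\ge\frac{3/4-1/4}9=\frac1{18}. \qquad ∎$$
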